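# Nearly efficient Mantel–Haenszel inference in hazard odds models with arbitrary ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Cox's hazard odds model for tied survival times, the weighted Mantel–Haenszel estimating function is simple and conditionally unbiased. It may, however, retain an arbitrarily small fraction of the information in the conditional likelihood. We show that this loss can be avoided. We construct a Mantel–Haenszel estimating function with leave-one-out weights, which is evaluated in linear time once a scalar equation is solved in each risk set. It is exactly conditionally unbiased, and equals the partial likelihood score when there are no ties. For all risk-set sizes, numbers of ties, covariates and coefficients, it retains at least three quarters of the conditional information. In a cohort of $N$ individuals with bounded covariates, the total information lost is bounded uniformly in $N$ and in the time grid, and the estimator is within $O_p(N^{-1})$ of the conditional likelihood estimator.

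## 1 Introduction

Tied event times are common in survival data. For such data, Cox (1972) proposed a model with proportional hazard odds, and removed the baseline hazards by conditioning on the number of events in each risk set. The conditional likelihood is the usual standard of efficiency for this model. With $d$ events among $n$ individuals, its score involves a sum over $\binom nd$ subsets, which the standard recursion evaluates in order $nd$ operations (Gail et al. 1981).

Simpler methods fall into three groups. The approximations of Breslow (1974) and Efron (1977) are in general inconsistent under the model. Methods that estimate the baseline hazards, such as pooled logistic regression, work well with large risk sets but can be inconsistent with many small ones (Breslow 1981). In this second group, Baer (2026) recently obtained an inexpensive estimator that is first-order efficient in a single cohort whose failure distribution has finitely many mass points. The third group extends the estimator of Mantel & Haenszel (1959) to regression through comparisons of events with survivors (Liang 1987; Tan 2020).

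The weighted Mantel–Haenszel function of Tan (2020) has several exact properties. It is unbiased given the numbers of events, it is evaluated in linear time, and it agrees with the conditional score when there are no ties or the coefficients are zero. Tan expected it to perform similarly to the conditional score, and reported simulations in which it does. There is no general guarantee, however. Section 4 shows that its efficiency can be arbitrarily close to zero with only three individuals at risk.

We ask whether an estimating function can keep these exact properties and also be *guaranteed* to be nearly efficient. The answer is affirmative.

- We construct a leave-one-out Mantel–Haenszel function with all the properties above, at the extra cost of one monotone scalar equation per risk set.
- We prove that its information matrix is always at least $3/4$ of the conditional information matrix. This is a finite-sample result, without conditions on the covariates, coefficients or ties. The fraction lost decreases as the inverse square of the effective number of events in a risk set.
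- In a single cohort with bounded covariates, we show that the total information lost stays bounded as the sample size grows, on any time grid. The weighted Mantel–Haenszel function can lose an amount proportional to the sample size.

Several earlier ideas enter the argument. Estimating functions are obtained from Markov generators by Baddeley (2000). The balance identity (5) below is the one underlying the sampling design of Sampford (1967). Spectral gaps are bounded through Bochner-type identities by Boudou et al. (2006), and the reduction to local two-particle problems follows the idea of Garland (1973). A spectral gap alone does not bound efficiency. Our main technical step is a two-sided local inequality for a quadratic form that is exact on additive statistics.

For large-sample theory of the conditional likelihood, see Arratia et al. (2005) and Baer (2026). The preprint arXiv:2612.40759 uses a function of Mantel–Haenszel type to bound a different loss, that from the unconditional to the conditional likelihood.

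## 2 Data and models

Suppose that $N$ individuals give rise to risk sets $\mathcal R_1,\ldots,\mathcal R_J$, possibly from several strata. Let $D_j\subset\mathcal R_j$ be the set of individuals with an event, and write $n_j=|\mathcal R_j|$ and $d_j=|D_j|$, so that $\sum_jd_j\le N$. We say that the data form a *single cohort* if $n_{j+1}\le n_j-d_j$ for all $j$. This holds under right censoring without stratification or late entry.

The hazard odds model states that, given the past, the members of $\mathcal R_j$ have events independently, with probabilities
$$
\operatorname{expit}(\beta_{0j}^*+X_i^{\mathrm T}\beta^*),\qquad i\in\mathcal R_j. \tag{1}
$$
The intercepts are unrestricted, and the covariates may depend on $j$. Given also $d_j$, the set $D_j$ has the following distribution, with $\beta=\beta^*$:
$$
P_\beta(D_j=D)\propto\exp\Big(\sum_{i\in D}X_i^{\mathrm T}\beta\Big),\qquad D\subset\mathcal R_j,\ |D|=d_j. \tag{2}
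$$
Throughout, $E$ and $\operatorname{var}$ refer to (2), at the same $\beta$ at which the functions are evaluated. Risk sets with $d_j=0$ or $d_j=n_j$ are uninformative and are discarded.

The conditional score is $S=\sum_js_j$, where $s_j=\sum_{i\in D_j}X_i-E\sum_{i\in D_j}X_i$. Its root is denoted by $\hat\beta_{\rm c}$. For an estimating function $U=\sum_ju_j$ with $Eu_j=0$ for all $\beta$, define
$$
I_j=\operatorname{var}(s_j),\qquad G_j=\operatorname{var}(u_j),\qquad H_j=E(u_js_j^{\mathrm T})=-E(\partial u_j/\partial\beta^{\mathrm T}),
$$
and let $I,G,H$ be the sums over $j$. The information in $U$ is $H^{\mathrm T}G^{-1}H$, the inverse of the sandwich variance, and it never exceeds $I$ (Godambe 1960). Matrix inequalities are in the nonnegative-definite order, and $\|\cdot\|$ is the Euclidean or operator norm.

Up to a constant factor, the $j$th term of Tan's weighted Mantel–Haenszel function is
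$$
\tau_j(\beta)=\sum_{i\in D_j}\ \sum_{l\in\mathcal R_j\setminus D_j}\frac{\mathrm e^{X_l^{\mathrm T}\beta}}{\sum_{k\in\mathcal R_j}\mathrm e^{X_k^{\mathrm T}\beta}}\,(X_i-X_l). \tag{3}
$$

## 3 Inference in hazard odds models

**Point estimation.** Consider one risk set and drop the index $j$. For $d\ge2$, define working probabilities $p_i=1-q_i=\operatorname{expit}(\alpha+X_i^{\mathrm T}\beta)$, where $\alpha=\alpha(\beta)$ is the unique solution to
$$
\sum_{i\in\mathcal R}p_i=d-1 .
$$
The intercept is thus fitted with one event left out. Our estimating function is
$$
u(\beta)=\sum_{i\in D}\sum_{l\notin D}\frac{q_ip_l}{m_i}(X_i-X_l)=\sum_{i\in D}q_i(X_i-\bar X_i), \tag{4}
$$
where
$$
m_i=p_i+\sum_{l\notin D}p_l,\qquad \bar X_i=\frac{p_iX_i+\sum_{l\notin D}p_lX_l}{m_i}.
$$
Each event is compared with a weighted average over itself and the survivors. The sums over survivors are common to all $i$, so (4) takes order $n$ operations given $\alpha$.

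For $d=1$ we take the limit $\alpha\to-\infty$, in which $q_i=1$ and the weights in $\bar X_i$ are proportional to $\mathrm e^{X_l^{\mathrm T}\beta}$. From now on, $u_j$ denotes (4), and $\hat\beta$ denotes a root of $U=\sum_ju_j$.

The reason for fitting $d-1$ events is the balance identity
$$
\sum_{k\in A}q_k=\sum_{l\notin A}p_l\qquad\text{for every }A\subset\mathcal R\text{ with }|A|=d-1. \tag{5}
$$

Write $\rho_j=\max_{i\in\mathcal R_j}p_i$ and $V_j=\sum_{i\in\mathcal R_j}p_iq_i$, both taken as $0$ if $d_j=1$. We regard $V_j+1$ as the effective number of events. Let $K$ be an upper bound on $\|X_i-X_l\|$ within risk sets.

**Proposition 1.**

*(i) $Eu_j(\beta)=0$ for every $\beta$.*

*(ii) $u_j(\beta)=s_j(\beta)$ if $d_j=1$ or $\beta=0$.*

*(iii) $\|u_j(\beta)-s_j(\beta)\|\le K\min(1,4\rho_j)$ for every $\beta$ and every outcome.*

*(iv) $U$ has a root whenever the conditional likelihood has a unique maximizer.*

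All proofs are given in the Supplement.

**Finite-sample efficiency.** The main result states that $u_j$ is always close to a multiple of the conditional score. Define
$$
\epsilon_j=\min\Big\{\frac{\rho_j}{3},\ \frac{2\rho_j^2}{V_j+1}\Big\}\le\frac13 .
$$

**Proposition 2.** *For every risk set, number of events, covariate configuration and $\beta$, the matrix $H_j$ is symmetric and*
$$
\operatorname{var}\{u_j-(1+\epsilon_j)s_j\}\le4\epsilon_j^2\,I_j. \tag{6}
$$

**Corollary 1.** *Suppose that $I$ is nonsingular, and let $\epsilon=\max_j\epsilon_j$. Then $G$ is nonsingular and*
$$
HG^{-1}H\ \ge\ \Big\{1-\Big(\frac{2\epsilon}{1+\epsilon}\Big)^2\Big\}I\ \ge\ \frac34\,I. \tag{7}
$$

Hence, for every linear combination of the coefficients, the sandwich standard error is at most $2/\sqrt3\approx1.155$ times that from the conditional likelihood. The guaranteed efficiency rises to $91.8\%$ if all working probabilities are at most $0.5$, and to $98.4\%$ if they are at most $0.2$. Whatever these probabilities are, the fraction lost is at most $16/(1+\min_jV_j)^2$.

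**Information loss in a cohort.** In a single cohort the risk sets shrink, and the losses can be summed.

**Proposition 3.**

*(i) For every risk set, $\|\operatorname{var}(u_j-s_j)\|\le14K^2\rho_j^4/(V_j+1)$.*

*(ii) For a single cohort with $I$ nonsingular,*
$$
\|I-HG^{-1}H\|\le\sum_j\|\operatorname{var}(u_j-s_j)\|\le7K^2\mathrm e^{3K\|\beta\|}. \tag{8}
$$

*(iii) For a single cohort and any data,*
$$
\|U(\beta)-S(\beta)\|\le4K\mathrm e^{K\|\beta\|}\log N. \tag{9}
$$

The information $I$ is typically of order $N$. By (8), using (4) in place of the conditional score then costs the equivalent of a bounded number of individuals, however finely or coarsely time is recorded.

**Model-based inference.** The next result transfers these comparisons to the estimators. The time grid, the strata and the baseline hazards may all change with $N$.

**Proposition 4.** *Suppose that model (1) holds, with $\beta^*$ and $K$ fixed. Suppose that for some $c>0$, the smallest eigenvalue of $I(\beta^*)$ is at least $cN$ with probability tending to one. Then there is a fixed ball around $\beta^*$ in which, with probability tending to one, $U$ has a unique root $\hat\beta$, and*
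$$
\hat\beta-\beta^*=H^{-1}(\beta^*)\,U(\beta^*)+O_p(N^{-1}).
$$
*For a single cohort, moreover, $\hat\beta-\hat\beta_{\rm c}=O_p(N^{-1})$.*

The sandwich variance can also be estimated in linear time. In a risk set with $d\ge2$, let $C_i$ be the covariance matrix of the covariates under the weights that define $\bar X_i$. Put $M=\sum_{i\in D}q_i$, $\bar X=\sum_{i\in\mathcal R}p_iX_i/(d-1)$, and
$$
\xi=\sum_{i\in D}\frac{q_i}{M}(q_i\bar X_i+p_iX_i). \tag{10}
$$
Then
$$
\hat H_j=\sum_{i\in D}q_iC_i,\qquad \hat G_j=\hat H_j-\tfrac12\{u(\xi-\bar X)^{\mathrm T}+(\xi-\bar X)u^{\mathrm T}\}
$$
are conditionally unbiased for $H_j$ and $G_j$. For $d=1$, both are taken to be the usual partial likelihood information.

**Model-robust inference.** Inequality (9) does not require model (1). Suppose that the smallest eigenvalue of $I(\beta)=-\partial S/\partial\beta^{\mathrm T}$ is at least $cN$ on the segment from $\hat\beta$ to $\hat\beta_{\rm c}$. Then, in a single cohort,
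$$
\|\hat\beta-\hat\beta_{\rm c}\|\le\frac{\|S(\hat\beta)\|}{cN}\le\frac{4K\mathrm e^{K\|\hat\beta\|}\log N}{cN}.
$$
If $\hat\beta$ stays bounded, the two estimators therefore agree to first order even under misspecification.

## 4 Comparison and numerical illustration

**Small risk sets.** Take $n=3$, $d=2$ and covariate values $-1,0,1$. The survivor has covariate $x$ with probability $\mathrm e^{-\beta x}/(1+b)$, where $b=2\cosh\beta$. The conditional score is $-(x-Ex)$, and (3) is a positive multiple of $-x\mathrm e^{\beta x}$. We have
$$
\operatorname{var}(x)=\frac{b+4}{(1+b)^2},\qquad E(x^2\mathrm e^{\beta x})=\frac{2}{1+b},\qquad E(x^2\mathrm e^{2\beta x})=\frac{b}{1+b}.
$$
The efficiency of (3) is therefore $4(1+b)/\{b(b+4)\}$, which tends to $0$ as $|\beta|\to\infty$. Table 1 compares (3) and (4) by enumeration of the three outcomes.

*Table 1: Exact efficiency relative to conditional likelihood ($n=3$, $d=2$)*

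| Odds ratio $\mathrm e^\beta$ | 1 | 2 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| Weighted Mantel–Haenszel (3) | 1 | .862 | .518 | .312 | .039 |
| Leave-one-out (4) | 1 | .986 | .967 | .971 | .993 |

**Large risk sets.** Take one time interval, intercept $0$, and $X$ uniform on $\{-1,0,1\}$. Write $\pi=\operatorname{expit}(\beta X)$ and $x_0=\mathbb E(\pi X)/\mathbb E\pi$, where $\mathbb E$ averages over $X$. By the variance formula in Tan (2020, Section 4), the information per individual in (3) tends to
$$
\frac{[\mathbb E\{\pi(X-x_0)X\}]^2}{\mathbb E\{\pi(X-x_0)^2/(1-\pi)\}}.
$$
By the Cauchy–Schwarz inequality, this is at most the efficient value $\mathbb E\{\pi(1-\pi)X^2\}$. Equality requires $X-x_0$ to be proportional to $(1-\pi)X$, which forces $\beta=0$. For $\beta\ne0$, the loss from (3) is thus of order $N$, in contrast with (8).

**The constant in Corollary 1.** The value $3/4$ cannot be raised above $8/9$. Take $n=3$, $d=2$ and covariates $1,0,0$, with $\beta$ such that the working probabilities are $1-2t,t,t$. Then $u=2t^2/(1-t)$ if the first individual has an event, and $u=-2(1-2t)$ otherwise. Hence $u=\lambda_ts$, where $\lambda_t\to2$ as $t\to0$. Now add risk sets without ties that carry twice as much conditional information. Then $I:H:G\to3:4:6$, and the efficiency tends to $8/9$.

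## 5 Conclusion

With leave-one-out weights, Mantel–Haenszel estimation keeps its exact unbiasedness and its simplicity, and never loses more than a quarter of the conditional information. The finite-sample results use only the distribution (2), so Corollary 1 applies equally to matched case-control studies and to logit panels with fixed effects. We have not determined the best constant for (4), which lies between $3/4$ and $8/9$, nor whether the root of $U$ is always unique in finite samples.

---

# Supplementary Material

## I Relationship with an exchange process

Fix $\beta$ and a risk set with $2\le d\le n-1$. Write $A+i$ and $A-i$ for the addition and removal of an element. For any subset $A$, let $w(A)=Z^{-1}\prod_{i\in A}(p_i/q_i)$, where $Z$ is chosen so that $w(D)=P_\beta(D)$ when $|D|=d$. Then
$$
w(A+i)\,q_i=w(A)\,p_i\qquad(i\notin A). \tag{S1}
$$

For a function $f$ on $d$-subsets and $|A|=d-1$, define
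$$
m(A)=\sum_{l\notin A}p_l,\qquad \bar f(A)=\sum_{l\notin A}\frac{p_l}{m(A)}f(A+l),\qquad Lf(D)=\sum_{i\in D}q_i\{f(D)-\bar f(D-i)\}.
$$
Thus $-L$ generates a process in which event $i$ is released at rate $q_i$ and reassigned with probabilities proportional to $p_l$. By (S1),
$$
\mathcal E(f,g):=E(gLf)=\sum_{|A|=d-1}w(A)\sum_{i\notin A}p_i\{f(A+i)-\bar f(A)\}\{g(A+i)-\bar g(A)\}. \tag{S2}
$$
Hence $L$ is self-adjoint and nonnegative under (2). Its kernel consists of the constants, because any two $d$-subsets are connected by single exchanges. We write $\mathcal E(f)=\mathcal E(f,f)$, and similarly for other symmetric bilinear forms.

Call $f$ *additive* if $f(D)=\text{constant}+\sum_{i\in D}x_i$. For such $f$, $Lf$ is (4) with $x_i$ in place of $X_i$ and the same working probabilities. In particular, $u=Ls$ componentwise.

By (5), $m_i=M-q_i$, so that
$$
M\bar X_i=q_i\bar X_i+p_iX_i+\sum_{l\notin D}p_lX_l .
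$$
Multiplying by $q_i/M$, summing over $i\in D$ and substituting into (4) gives
$$
u=\sum_{i\in D}X_i-\sum_{i\in\mathcal R}p_iX_i-\xi. \tag{S3}
$$
Here $\xi$, defined in (10), is a convex combination of the covariates. The same identity holds with arbitrary numbers $x_i$ in place of $X_i$ and the working probabilities unchanged.

## II Technical details

If $d=1$, then (4) is the partial likelihood score, so $u=s$ and the statements about a single risk set are immediate. We assume $d\ge2$ when proving such statements.

**Proof of Proposition 1.**

(i) Take $g=1$ in (S2).

(ii) If $\beta=0$, then $p_i=(d-1)/n$ and $q_ip_l/m_i=1/n$. Hence $u=\sum_{i\in D}X_i-(d/n)\sum_{i\in\mathcal R}X_i=s$.

(iii) By (i) and (S3),
$$
u-s=-(\xi-E\xi), \tag{S4}
$$
which has norm at most $K$. Next, $\bar X$ is an average of $\bar X_i$ and $\{X_k:k\in D-i\}$, in which the latter have total weight at most $\rho$. Thus $\|\bar X_i-\bar X\|\le\rho K$. Also $\|q_i\bar X_i+p_iX_i-\bar X_i\|\le\rho K$. Hence $\|\xi-\bar X\|\le2\rho K$ for every $D$. Since $\bar X$ is not random, $\|\xi-E\xi\|\le4\rho K$.

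(iv) Write $\theta_i=X_i^{\mathrm T}\beta$. Since $q_ip_l=p_iq_l\mathrm e^{\theta_l-\theta_i}$ and $p_i\le m_i$, the weight of the pair $(i,l)$ in (4) is at most $\mathrm e^{\theta_l-\theta_i}$. Each pair therefore contributes at most $1$ to $\beta^{\mathrm T}u$.

Let $i$ be the event with the smallest $\theta_i$, and $l$ the survivor with the largest $\theta_l$. Then $q_i\ge M/d\ge1/d$, because $M=1+\sum_{k\notin D}p_k$. If $\theta_l>\theta_i$, then also $p_l/m_i\ge1/n$. Consequently,
$$
\beta^{\mathrm T}u_j(\beta)\le n_j^2-n_j^{-2}\phi_j(\beta),\qquad \phi_j(\beta)=\max_{i\in D_j,\ l\in\mathcal R_j\setminus D_j}(\theta_l-\theta_i)_+ .
$$
The same bounds on the weights hold for $d=1$.

If $\sum_j\phi_j(b)=0$ for some $b\ne0$, then the conditional likelihood is nondecreasing in the direction $b$ and has no unique maximizer. Otherwise, by continuity and homogeneity, $\sum_j\phi_j(\beta)$ is at least a positive multiple of $\|\beta\|$. Then $\beta^{\mathrm T}U(\beta)<0$ on a large sphere, and Brouwer's theorem gives a root inside it. $\square$

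**Proof of Proposition 2.** The symmetry of $H_j$ follows from (S2). It suffices to prove (6) for linear combinations, so we take $s$ to be a scalar additive function with mean zero, and $u=Ls$.

*Step 1: reduction to two events.* Fix $B$ with $|B|=d-2$, and let $i,k,l$ range over its complement, which has at least three elements. Put
$$
\mu=\sum_ip_i,\qquad \mu_k=\mu-p_k,\qquad \mu_{ik}=\mu-p_i-p_k>0\quad(i\ne k).
$$
For an arbitrary function $f$, put $F_k=\bar f(B+k)$ and $z_{ik}=f(B+i+k)-F_k$ for $i\ne k$. Then
$$
\sum_{i:\,i\ne k}p_iz_{ik}=0,\qquad z_{ik}-z_{ki}=F_i-F_k. \tag{S5}
$$
Let $y_{ik}=p_ip_kz_{ik}^2/\mu_k$. With sums over ordered pairs, define
$$
\mathcal E_B=\sum_{i\ne k}y_{ik},\qquad \Gamma=\sum_{i\ne k}p_ip_kz_{ik}z_{ki},\qquad R_B=\Gamma-\sum_{i\ne k}p_iy_{ik}.
$$
We claim that
$$
\mathcal E(f)=\sum_Bw(B)\,\mathcal E_B,\qquad R(f):=E(Lf)^2-\mathcal E(f)=\sum_Bw(B)\,R_B. \tag{S6}
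$$

For the first identity, insert in (S2) the factor $\sum_{k\in A}q_k/m(A)$, which equals $1$ by (5). Then write $A=B+k$, and use (S1) and $m(B+k)=\mu_k$.

For the second, expand the square in $E(Lf)^2$. The diagonal terms are those of $\mathcal E(f)$ with an extra factor $q_i$, and so contribute $\sum_Bw(B)\sum_{i\ne k}(1-p_i)y_{ik}$. The off-diagonal terms contribute $\sum_Bw(B)\,\Gamma$, because $w(B+i+k)q_iq_k=w(B)p_ip_k$.

*Step 2: a Bochner-type identity.* Define
$$
W=\sum_{i<k}p_ip_k\sum_{l\ne i,k}p_l(z_{li}-z_{lk})^2,\qquad Y=\sum_{i\ne k}p_ip_ky_{ik}.
$$
Summing first over $i<k$ with $l$ fixed gives
$$
W=\sum_lp_l\Big\{\mu_l\sum_{k:\,k\ne l}p_kz_{lk}^2-\Big(\sum_{k:\,k\ne l}p_kz_{lk}\Big)^2\Big\}.
$$
By (S5), $\sum_{k:\,k\ne l}p_kz_{lk}=\sum_kp_k(F_l-F_k)$, and
$$
\sum_lp_l\Big\{\sum_kp_k(F_l-F_k)\Big\}^2=\mu\sum_{l<k}p_lp_k(F_l-F_k)^2=\mu\Big(\sum_{l\ne k}p_lp_kz_{lk}^2-\Gamma\Big).
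$$
Therefore
$$
W=\mu\Gamma-\sum_{i\ne k}p_i^2p_kz_{ik}^2=\mu\Gamma-\sum_{i\ne k}p_i(\mu-p_k)y_{ik},
$$
that is,
$$
R_B=(W-Y)/\mu. \tag{S7}
$$

Again by (S5), $\sum_{l\ne i,k}p_l(z_{li}-z_{lk})=p_iz_{ik}-p_kz_{ki}$. The Cauchy–Schwarz inequality yields
$$
W\ge W_0:=\sum_{i<k}\frac{p_ip_k(p_iz_{ik}-p_kz_{ki})^2}{\mu_{ik}} .
$$
Equality holds if $f$ is additive, since $z_{li}-z_{lk}$ is then free of $l$. Hence the quadratic form $Q_B=(W_0-Y)/\mu$ satisfies
$$
R_B\ge Q_B\ \text{ for all }f,\qquad R_B=Q_B\ \text{ for additive }f. \tag{S8}
$$

*Step 3: two-sided bounds.* We show that, for all $f$,
$$
-\epsilon_B\,\mathcal E_B\le Q_B\le3\epsilon_B\,\mathcal E_B,\qquad \epsilon_B=\min(\rho/3,\ \rho^2/\mu). \tag{S9}
$$
For each $i\ne k$, (S5) and the Cauchy–Schwarz inequality give
$$
\sum_{l:\,l\ne k}p_lz_{lk}^2\ \ge\ p_iz_{ik}^2+\frac{(p_iz_{ik})^2}{\mu_{ik}}=\frac{p_i\mu_kz_{ik}^2}{\mu_{ik}}.
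$$
Average over $i$ with weights $p_i/\mu_k$, multiply by $p_k/\mu_k$, and sum over $k$. This gives
$$
\mathcal E_B\ge\sum_{i\ne k}\frac{p_i}{\mu_{ik}}\,y_{ik}. \tag{S10}
$$

Consider first the lower bound in (S9). Clearly $Y\le\rho^2\mathcal E_B$. Applying the arithmetic–geometric mean inequality to each factor,
$$
\Big(1+1+\frac{p_i}{\mu_{ik}}\Big)(p_i+p_k+\mu_{ik})\ \ge\ 9(p_i^2p_k)^{1/3}\ \ge\ \frac{9p_ip_k}{\rho}.
$$
The second factor on the left is $\mu$. Multiplying by $y_{ik}$, summing and using (S10) gives $3\mu\,\mathcal E_B\ge9Y/\rho$. The two bounds on $Y$ together give $Y/\mu\le\epsilon_B\mathcal E_B$. The lower bound follows because $W_0\ge0$.

For the upper bound, the Cauchy–Schwarz inequality gives, for any positive $c_{ik}$ and $c_{ki}$,
$$
p_ip_k(p_iz_{ik}-p_kz_{ki})^2\le\Big(\frac{p_i^2\mu_k}{c_{ik}}+\frac{p_k^2\mu_i}{c_{ki}}\Big)(c_{ik}y_{ik}+c_{ki}y_{ki}). \tag{S11}
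$$
First take $c_{ik}=p_i(\rho\mu+p_k\mu_{ik})/\mu_{ik}$. We have
$$
\rho\mu+p_k\mu_{ik}=\rho(p_i+p_k)+(\rho+p_k)\mu_{ik}\ge(p_i+p_k)(p_i+\mu_{ik})=(p_i+p_k)\mu_k .
$$
Thus $p_i^2\mu_k/c_{ik}\le\mu_{ik}\,p_i/(p_i+p_k)$, and the first factor on the right of (S11) is at most $\mu_{ik}$. By (S10),
$$
W_0\le\sum_{i\ne k}c_{ik}y_{ik}\le\rho\mu\,\mathcal E_B+Y .
$$
Hence $Q_B\le\rho\,\mathcal E_B$, which is the required bound if $\mu\le3\rho$.

If $\mu>3\rho$, then $\mu_{ik}>\rho$, and we take $c_{ik}=1$ in (S11). The resulting coefficient of $y_{ik}+y_{ki}$ in the bound on $W_0-Y$ is
$$
\frac{p_i^2\mu_k+p_k^2\mu_i}{\mu_{ik}}-p_ip_k=(p_i^2-p_ip_k+p_k^2)+\frac{p_i^3+p_k^3}{\mu_{ik}}\le\rho^2+2\rho^2 .
$$
Hence $Q_B\le(3\rho^2/\mu)\mathcal E_B$, and (S9) is proved.

Finally, $\mu=1+\sum_{i\in B}q_i$, so that $2\mu-1=\sum_{i\notin B}p_i+\sum_{i\in B}q_i\ge V_j$. Therefore $\epsilon_B\le\epsilon_j$ for every $B$.

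*Step 4: spectral argument.* Let $Q=\sum_Bw(B)Q_B$. We work on the space of functions with mean zero, where $\mathcal E$ is an inner product. Statements (S6), (S8) and (S9) have three consequences.

(a) $E(Lf)^2\ge(1-\epsilon_j)\mathcal E(f)$ for all $f$. Hence every eigenvalue of $L$ on this space is at least $1-\epsilon_j$.

(b) The form $R-Q$ is nonnegative-definite and vanishes at $s$. Hence $Q(s,g)=R(s,g)=\mathcal E(Ls-s,g)$ for every $g$.

(c) $|Q(f)-\epsilon_j\mathcal E(f)|\le2\epsilon_j\mathcal E(f)$ for all $f$. Since the forms are symmetric, it follows that
$$
|Q(f,g)-\epsilon_j\mathcal E(f,g)|\le2\epsilon_j\{\mathcal E(f)\mathcal E(g)\}^{1/2}\quad\text{for all }f,g.
$$

Take $f=s$ and $g=Ls-(1+\epsilon_j)s$ in (c). By (b), the left side equals $\mathcal E(g)$, so $\mathcal E(g)\le4\epsilon_j^2\mathcal E(s)$.

Let $a_\lambda$ be the variance of the projection of $s$ on the eigenspace of $L$ with eigenvalue $\lambda$, and put
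$$
h(\lambda)=(\lambda-1-\epsilon_j)^2-4\epsilon_j^2=(\lambda-1+\epsilon_j)(\lambda-1-3\epsilon_j).
$$
The last inequality reads $\sum_\lambda a_\lambda\lambda h(\lambda)\le0$. By (a), $(\lambda-1-3\epsilon_j)h(\lambda)\ge0$ at every eigenvalue. Hence
$$
(1+3\epsilon_j)\sum_\lambda a_\lambda h(\lambda)\le\sum_\lambda a_\lambda\lambda h(\lambda)\le0 .
$$
Since $\sum_\lambda a_\lambda h(\lambda)=\operatorname{var}\{u-(1+\epsilon_j)s\}-4\epsilon_j^2\operatorname{var}(s)$, this proves (6). $\square$

**Proof of Corollary 1.** Applying the triangle and Cauchy–Schwarz inequalities to linear combinations in (6) gives
$$
\tfrac49I_j\le G_j\le4I_j,\qquad H_j\ge\tfrac23I_j,\qquad \operatorname{var}(u_j-s_j)\le9\epsilon_j^2I_j. \tag{S12}
$$
In particular, $G$ is nonsingular. In the same way,
$$
\operatorname{var}\{u_j-(1+\epsilon)s_j\}\le(\epsilon+\epsilon_j)^2I_j\le4\epsilon^2I_j .
$$
Summing over $j$ yields $G-2(1+\epsilon)H+(1+\epsilon)^2I\le4\epsilon^2I$.

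For any scalar $t$, the matrix $(H-tG)G^{-1}(H-tG)$ is nonnegative-definite, so
$$
HG^{-1}H\ge2tH-t^2G. \tag{S13}
$$
Taking $t=1/(1+\epsilon)$ gives the first inequality in (7). The second follows from $\epsilon\le1/3$. $\square$

**Conditional unbiasedness of $\hat H_j$ and $\hat G_j$.** The matrix $C_i$ depends only on $A=D-i$, so we write it as $C(A)$. By (S1) and (S2), $E\hat H_j=\sum_Aw(A)m(A)C(A)=H_j$. By (S4) and $Eu=0$, we have $G_j=H_j-E\{u(\xi-\bar X)^{\mathrm T}\}$. Symmetrizing gives $E\hat G_j=G_j$. $\square$

**Proof of Proposition 3.**

(i) Apply (S3) with $x_i=q_i$ and take expectations. The left side has mean zero and the convex combination is at most $1$, so $EM\le V_j+1$. Since $\|C_i\|\le K^2/4$, we have $\|H_j\|\le K^2(V_j+1)/4$. By (S12),
$$
\|I_j\|\le\tfrac38K^2(V_j+1)\le\tfrac38K^2d_j. \tag{S14}
$$
Combining the first inequality with (S12) and $\epsilon_j\le2\rho_j^2/(V_j+1)$ gives the claim, with the constant $27/2$.

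(ii) The first inequality in (8) follows from (S13) with $t=1$. For the second, let $\eta=\mathrm e^{K\|\beta\|}$. Within a risk set, $p_i\le\eta p_k$ and $q_i\le\eta q_k$ for all $i,k$. Writing $r_j=n_j-d_j+1=\sum_iq_i$, we obtain
$$
\rho_j\le\frac{\eta(d_j-1)}{n_j},\qquad V_j\ge\frac{(d_j-1)r_j}{\eta\,n_j}.
$$
For $d_j\ge2$, it follows that
$$
\frac{\rho_j^4}{V_j+1}\le\frac{\rho_j^2}{V_j}\le\eta^3\Big(\frac1{r_j}-\frac1{n_j}\Big).
$$
In a single cohort, the intervals $[r_j,n_j]$ are disjoint and lie in $[2,N]$. Hence $\sum_j(1/r_j-1/n_j)\le1/2$, and (8) follows from (i).

(iii) For the same reason, $\sum_j\rho_j\le\eta\sum_j\log(n_j/r_j)\le\eta\log N$. Now apply Proposition 1(iii). $\square$

**Proof of Proposition 4.** Shifting the covariates within a risk set changes neither $u_j$ nor $s_j$, so we may assume $\|X_i\|\le K$. In this proof, "bounded" means uniformly in $\beta$, $j$, $N$ and the outcome.

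We first bound derivatives. The gradient of $\alpha$ is $-\sum_ip_iq_iX_i/V_j$, which is bounded. Hence $\log p_i$ and $\log q_i$ have bounded gradients. Differentiating again shows that $\alpha$, $\log p_i$ and $\log q_i$ have bounded second derivatives. The weighted averages $\bar X_i$ and $\xi$ therefore have bounded first and second derivatives, and by (4) the second derivatives of $u_j$ are $O(d_j)$.

For coordinates $a,b$ of $\beta$,
$$
\partial_a\partial_bE\xi=E\{\partial_a\partial_b\xi+s_a\partial_b\xi+s_b\partial_a\xi+\xi(s_as_b-Es_as_b)\},
$$
which is $O(d_j)$ by (S14). By (S4), the second derivatives of $s_j$ are also $O(d_j)$. Both bounds hold directly when $d_j=1$. Thus $U$ and $S$ have second derivatives of order $O(N)$.

Now evaluate all quantities at $\beta^*$. Under model (1), $U$ and $S$ are sums of martingale differences, and are $O_p(N^{1/2})$ by (S12) and (S14). By (S3), $\partial u_j/\partial\beta^{\mathrm T}+H_j$ is minus the centered derivative of $\xi$, and it vanishes if $d_j=1$. It is therefore a bounded martingale difference. At most $N$ risk sets contribute, so
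$$
\partial U/\partial\beta^{\mathrm T}=-H+O_p(N^{1/2}).
$$
Also $H^{-1}=O_p(N^{-1})$, since $H\ge2I/3$.

On a sufficiently small fixed ball around $\beta^*$, the map $\beta\mapsto\beta+H^{-1}U(\beta)$ is therefore, with probability tending to one, a contraction of the ball into itself with constant $1/2$. Its fixed point is the unique root $\hat\beta$ in the ball, and
$$
\|\hat\beta-\beta^*\|\le2\|H^{-1}U(\beta^*)\|=O_p(N^{-1/2}).
$$
A Taylor expansion then gives the stated representation. The same argument gives $\hat\beta_{\rm c}-\beta^*=I^{-1}S+O_p(N^{-1})$.

For a single cohort, (8) bounds the total conditional variance of the martingale $U-S$, so $U-S=O_p(1)$. By the Cauchy–Schwarz inequality, (8) and (S14),
$$
H-I=\sum_jE\{(u_j-s_j)s_j^{\mathrm T}\}=O(N^{1/2}).
$$
Consequently,
$$
H^{-1}U-I^{-1}S=H^{-1}(U-S)+H^{-1}(I-H)I^{-1}S=O_p(N^{-1}),
$$
which gives $\hat\beta-\hat\beta_{\rm c}=O_p(N^{-1})$. $\square$
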